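# Non-crossing lines with columnar and point disorder in the Rosenzweig–Porter regime: exact shape and occupation profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ground state of $M$ non-crossing lines of length $x$ on $N$ columnar defects, in the one-way (O'Connell–Yor) model with Brownian point disorder and packed endpoints. For $M\propto N$ and $N\ll x\ll N^2$, the energy is governed by the non-ergodic phase of the Rosenzweig–Porter matrix model. That mapping does not locate the lines at a given height, which is the problem solved here. We take independent column strengths with a bounded density, continuous and positive at the Fermi level. We prove that a line in the bulk of the bundle follows a cotangent curve of transverse scale $N^2/x$. Away from the two ends of the sample, its tilt is therefore quadratic in the imposed tilt. We also find the mean occupation length of a single column near the Fermi level, in any macroscopic range of heights. It is the integral of an explicit square-root profile whose center and width depend on position. The Breit–Wigner law of the Rosenzweig–Porter eigenvectors appears as the average of this profile over the whole length.

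## I. Introduction

### A. General motivation and overview

In the usual picture of the Bose glass, vortex lines fill the most attractive columnar defects up to a Fermi level [2]. A tilt forces the lines to move between columns, and point impurities influence where they do so. Krajenbrink, Le Doussal and O'Connell [1] studied this competition in the O'Connell–Yor model [3], in which lines jump only to the right. They observed that a finite density of lines of length $x\sim N^\gamma$ corresponds to the generalized Rosenzweig–Porter (RP) model. For $1<\gamma<2$ the RP eigenvectors spread over about $N^{2-\gamma}$ sites [4]. From this they argued heuristically that the lines are only partly localized [1, Sec. IV D].

The matrix side is now well understood. The eigenvectors have a Lorentzian, or Breit–Wigner, envelope [5]. There are rigorous results on their delocalization, their components and their extremes [6–9]. For the lines, however, the eigenvectors give only the mean occupation of a column summed over all heights. This quantity does not even depend on the position of the column.

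We ask what the lines look like in this phase. Where is a given line at a given height, and at which heights is a given column occupied?

Earlier work on many non-crossing lines with point disorder mostly concerns homogeneous media. The free energy has been studied with replicas [10], numerically [11] and through Whittaker measures [12]. The order of the width of a dilute bundle is also known [13]. We know of no previous result on the positions of a finite density of lines among random columns in this model.

### B. Aim of the paper, model and observables

#### 1. Definition of the model

Column $j=1,\dots,N$ carries the path $W_j(z)=B_j(z)+a_jz$, for heights $0\le z\le x$. The $B_j$ are independent standard Brownian motions, and $a_j$ is the strength of the column. The $M$ lines live on the columns, jump only to the right, and neither cross nor overlap. They enter on columns $1,\dots,M$ and leave on columns $N-M+1,\dots,N$. Several jumps may occur at one height.

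Let $n_j(z)\in\{0,1\}$ be the occupation of column $j$, and let $h_j=\sum_{i>j}n_i$ be the *counting field*. The ground state maximizes the gain (minus the energy)

$$G(h)=\sum_j\int (h_{j-1}-h_j)\,dW_j. \tag{1}$$

The symbol $\mathbb E$ denotes the average over the $B_j$ at fixed strengths.

Choose a Fermi level $a_F$ with exactly $M$ strengths above it and $N-M$ below it. For a width $\Gamma>0$, set

$$\alpha_j=\frac{a_j-a_F}{\Gamma},\qquad K=x\Gamma^2 .$$

Our two ground state observables are

$$\hat h_j(z)=h_j(z)-\#\{i>j:\alpha_i>0\},\qquad \ell_j(s,t)=\int_{sx}^{tx}n_j(z)\,dz .$$

The first is the excess of lines to the right of $j$, relative to the filled Fermi sea. The second is an occupation length.

We consider a sequence of such systems. A set $L$ of columns has *profile* $w$ if $\frac{\pi}{K}\sum_{j\in L}\delta_{\alpha_j}\to w(\alpha)\,d\alpha$ vaguely. Our hypothesis is the following.

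**(H)** $K\to\infty$, the set of all columns has profile $1$, and $\#\{j:|\alpha_j|\le A\}\le C_0KA$ for a constant $C_0$ and all $A\ge1$.

The main example is the RP regime of [1].

**(RP)** $M/N\to r\in(0,1)$ and $N\ll x\ll N^2$. The $a_j$ are i.i.d. with a bounded density $\rho$. This density is continuous, with value $\rho_F>0$, at the point $a_*$ where $\int_{a_*}^\infty\rho=r$.

In this example we take

$$\Gamma=\pi\rho_F\frac Nx,\qquad K=\pi^2\rho_F^2\frac{N^2}{x}.$$

Then (H) holds, and $\{1,\dots,j\}$ has the constant profile $y$ whenever $j/N\to y$. Both statements hold in probability with respect to the strengths (Appendix C).

#### 2. Main results

**Theorem 1.** *Assume (H), and let $\{1,\dots,j\}$ have constant profile $y\in(0,1)$. For every $t\in(0,1)$, in probability,*

$$\frac{\pi}{K}\,\hat h_j(tx)\longrightarrow u(y,t):=-y(1-y)\cot\pi t. \tag{2}$$

The derivatives of $u$ play the roles of a local Fermi level and a local current:

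$$\mu_*(y,t)=u_y=(2y-1)\cot\pi t,\qquad J_*(y,t)=\frac{u_t}{\pi}=\frac{y(1-y)}{\sin^2\pi t}.$$

**Theorem 2.** *In the setting of Theorem 1, suppose also that $\alpha_j\to\alpha\in\mathbb R$. For $0\le s<t\le1$,*

$$\frac{\mathbb E\,\ell_j(s,t)}{x}\longrightarrow\int_s^t\mathsf n(\alpha,y,t')\,dt',\qquad \mathsf n=\frac12+\frac{\alpha-\mu_*}{2\sqrt{(\alpha-\mu_*)^2+4J_*}}. \tag{3}$$

**Corollary 3.** *Assume (RP). Let $c_1<\dots<c_M$ be the positions of the $M$ strongest columns, and let $X_i(z)$ be the position of the $i$-th line from the left. If $i/M\to y\in(0,1)$ and $t\in(0,1)$, then in probability*

$$\frac{x}{N^2}\big(X_i(tx)-c_i\big)\longrightarrow-\frac{\pi\rho_F^2}{r}\,y(1-y)\cot\pi t .$$

The endpoints impose a tilt of order $N/x$. Between two fixed interior values of $t$, a bulk line has a tilt of order only $(N/x)^2$. Almost all of its displacement occurs near the two ends of the sample.

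The profile $\mathsf n$ has the form of a BCS occupation number. Its integral is elementary:

$$\int_0^t\mathsf n\,dt'=\frac t2+\frac1{2\pi}\left[\arctan\alpha-\arcsin\frac{\alpha\cos\pi t+(2y-1)\sin\pi t}{\sqrt{1+\alpha^2}}\right]. \tag{4}$$

At $t=1$ the dependence on $y$ cancels. What remains is $\frac12+\frac1\pi\arctan\alpha$, the integrated Breit–Wigner law. This law is the profile at no fixed height. Its tail as $\alpha\to-\infty$ is $1/(\pi|\alpha|)$, whereas that of $\mathsf n$ is $J_*/\alpha^2$.

#### 3. Connection to random matrices

Let $V$ be a GUE matrix with density proportional to $e^{-\mathrm{Tr}V^2/2}$. Let $\mathcal G_{k,m}$ be the maximal gain of $m$ lines on the first $k$ columns. We use the following identity.

**(M)** Jointly in $m\le k\le N$, the $\mathcal G_{k,m}$ have the law of the sums of the $m$ largest eigenvalues of the $k\times k$ corners of $x\,\mathrm{diag}(a)+\sqrt x\,V$.

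For $a=0$ this is proved in [18]. The general case follows from the Cameron–Martin formula, because $W_k(x)=\mathcal G_{k,k}-\mathcal G_{k-1,k-1}$ corresponds to the $k$-th diagonal entry. Differentiating means with respect to $a_j$ gives, as in [1],

$$\mathbb E\,\ell_j(0,1)=x\,\mathbb E\,P_{jj}, \tag{5}$$

where $P$ projects on the top $M$ eigenvectors.

We also use standard GUE bounds. In dimension $k$, the mean $\mathbb E\lambda_{\max}(V)$ is at most $2\sqrt k$ and is asymptotic to it, and $\mathbb P(\|V\|>2\sqrt k+s)\le2e^{-s^2/2}$.

#### 4. Outline

Section II proves an inequality for the exchange of two columns. Its case of equality is the known permutation invariance that comes from Pitman's transform [14,15]; see [16] for a recent lattice version. Section III removes the columns far from the Fermi level. Section IV gives a comparison principle for the remaining columns, in the tradition of variational principles for height functions [17]. Sections V and VI prove the two theorems. Technical estimates are in the appendices.

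By Brownian scaling and a common shift of the strengths, we take $a_j=\alpha_j$ and $x=K$ from now on. We write "w.h.p." for "with probability tending to one as $K\to\infty$".

## II. Exchanging columns

### A. The counting field

Consider a block of $k$ consecutive columns and an interval of heights. Call a real-valued field $g=(g_0,\dots,g_k)$ *admissible* if each $g_j$ is nondecreasing and $0\le g_{j-1}-g_j\le1$. Its *sides* are $(g_0,g_k)$, and its gain is given by (1).

Line configurations are the integer admissible fields with sides $(M,0)$. The packed endpoints impose no further restriction, since jumps at the two ends are free.

The admissible fields form a convex set, closed under pointwise maxima and minima. Since $G$ is linear,

$$G(g\vee g')+G(g\wedge g')=G(g)+G(g'). \tag{6}$$

We also have $g=\int_0^1\lfloor g+U\rfloor\,dU$, and each $\lfloor g+U\rfloor$ is admissible. This is the standard rounding of discrete convex analysis [19]. It shows that the maximal gain with given real sides is the average over $U$ of the integer maxima with rounded sides. In particular, the ground state is optimal among real fields.

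For fixed integer sides, the integer maximizer is almost surely unique, up to its values at jump heights. Indeed, a continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique maximizer [20, Lemma 2.6]. We take the ground state to be right-continuous, and packed at the final height.

The model has two symmetries. The *half-turn* reverses both the heights and the order of the columns. The *particle–hole* symmetry exchanges lines and holes, reverses the order of the columns and changes the signs of the $W_j$.

### B. An exchange inequality

**Lemma 4.** *Consider two adjacent columns. One has strength $b$. The other has strength $a+\delta\mathbf 1_{z>z_0}$, where $\delta\ge0$ and $z_0$ is an interior height. The two orders can be coupled so that, for all sides at once, the maximal gain of the pair is at least as large when the second column is on the right. If $\delta=0$, the gains are equal.*

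*Proof.* It suffices to treat integer sides. Let $W$ and $W'$ be the left and right paths, and put $X=W-W'$. The gain is

$$\tfrac12\int(g_0-g_2)\,d(W+W')+\tfrac12\int(g_0-2g_1+g_2)\,dX .$$

The sum $W+W'$ is independent of $X$ and has the same law in both orders. The second integrand vanishes unless $g_0-g_2=1$.

Consider a maximal interval $[z,z']$ on which both sides are constant and differ by one. On it, a single line passes from the left column to the right one, at a freely chosen height. Its best contribution is $\frac12d(z,z')$, where

$$d(z,z')=2\max_{[z,z']}X-X(z)-X(z').$$

It therefore suffices to order the two functions $d$.

Put $X_1(v)=X(z_0-v)-X(z_0)$ and $X_2(v)=X(z_0+v)-X(z_0)$. Let $X_l^*$ be their running maxima, and let $Z_l=2X_l^*-X_l$. Denote the final values of $X_l^*$ and $Z_l$ by $m_l$ and $r_l$. Then

$$X_l^*(v)=m_l\wedge\min_{v'\ge v}Z_l(v').$$

For two heights on the same side of $z_0$, at distances $v<v'$ from it,

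$$d=Z_l(v)+Z_l(v')-2\min_{[v,v']}Z_l .$$

Both identities are checked by distinguishing whether $X_l$ returns to the level $X_l^*(v)$. For heights on opposite sides, at distances $v_1$ and $v_2$,

$$d=Z_1(v_1)+Z_2(v_2)-2\big(X_1^*(v_1)\wedge X_2^*(v_2)\big).$$

So $d$ is a function of $(Z_1,Z_2,m_1\wedge m_2)$, nonincreasing in its last argument.

The $X_l$ are independent Brownian motions of variance $2$. When the perturbed column is on the right, their drifts are $c_1=a-b$ and $c_2=b-a-\delta$. In the other order both drifts change sign.

At zero drift, $m_l$ is uniform on $[0,r_l]$ given $Z_l$ [14]. A drift $c_l$ multiplies the law by a constant times $e^{c_l(m_l-r_l/2)}$. Hence the law of $Z_l$ is even in $c_l$, and for $0\le v<r_1\wedge r_2$,

$$\mathbb P(m_1\wedge m_2>v\mid Z_1,Z_2)=e^{(c_1+c_2)v/2}\prod_{l=1,2}\frac{\sinh(c_l(r_l-v)/2)}{\sinh(c_lr_l/2)},$$

with the obvious meaning when $c_l=0$. Only the first factor depends on the order, and it is smaller when $c_1+c_2=-\delta$. Take the same $Z_l$ in both orders and couple the two minima monotonically. ∎

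### C. Consequences

For a set $L$ of columns, place $L$ first and let $h^L$ be the number of lines to its right. Put

$$\hat h^L=h^L-\#\{i\notin L:\alpha_i>0\}.$$

Note that $|\hat h^L|\le\min(|L|,|L^c|)$. For a fixed $t\in(0,1)$ and $j\notin L$, define

$$\nu(L,j)=\mathbb E\int_{tK}^K\big(h^L-h^{L\cup\{j\}}\big)\,dz .$$

This is the mean occupation length of column $j$ above the height $tK$, when exactly the columns of $L$ precede it.

**Proposition 5.**

1. *The law of the maximal gain of a block, as a function of its sides, does not depend on the order of its columns. The law of the process $h^L$ does not depend on the order within $L$ or within $L^c$.*
2. *The process $h^L$ decreases stochastically if, at fixed $M$, a strength in $L$ is raised or a strength in $L^c$ is lowered. It also decreases if a column of $L$ is deleted together with one line, or if a column of $L^c$ is deleted.*
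3. *The mean $\nu(L,j)$ is nondecreasing in $L$. If $i,j\notin L$ and $\alpha_j\le\alpha_i$, then $\nu(L,j)\le\nu(L,i)$.*

*Proof.* Part 1 follows from Lemma 4 with $\delta=0$, and from uniqueness.

For part 2, place the column of $L$ first. Let $h$ and $h'$ be the ground states before and after the change. The new gain $G'$ is $G$ plus a positive multiple of $\int(M-h_1)$, which is a decreasing function of the field. By (6),

$$G'(h\wedge h')-G'(h')=G'(h)-G'(h\vee h')\ge G(h)-G(h\vee h')\ge0 .$$

Uniqueness gives $h'\le h$. Deleting the column with one line amounts to the constraint $h_1=M-1$. The field $h\wedge h'$ satisfies this constraint, so the same argument applies with $G'=G$. A column of $L^c$ is placed last and treated in the same way.

For part 3, add $\delta\mathbf 1_{z>tK}$ to the strength of $j$. By Lemma 4, the mean maximal gain in the order $(L,i,j,\dots)$ is at least that in the order $(L,j,i,\dots)$, with equality at $\delta=0$. The right derivatives at $\delta=0$ give $\nu(L\cup\{i\},j)\ge\nu(L,j)$. Finally, if $\alpha_j\le\alpha_i$, part 2 shows that $h^{L\cup\{i\}}$ is stochastically smaller than $h^{L\cup\{j\}}$. ∎

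## III. Columns far from the Fermi level

In the RP regime, most columns are far from the Fermi level, and they carry most of the energy. We show that, for a lower bound on $\hat h$, they can be removed at the price of a slightly later start.

Let $R$ be a power of $2$, or $\infty$. Let $\mathcal S(R,s)$ be the system on the heights $[sK,K]$ made of the columns with $|\alpha_j|\le R$, with as many lines as positive strengths. Write $\hat h^L_{R,s}$ for its centered field, where $L$ is restricted to these columns. The original system is $\mathcal S(\infty,0)$.

**Proposition 6.** *There is a constant $C_1$, depending only on $C_0$, with the following property. Set $\kappa_R=C_1R^{-1/2}$. Let $R_0$ be large, $R_0\le R\le\infty$ and $s\le1/4$. For every $L$ there is a coupling in which, w.h.p.,*

$$\hat h^L_{R,s}\ge\hat h^L_{R_0,\,s+\kappa_{R_0}}\quad\text{on }[(s+\kappa_{R_0})K,K).$$

*Proof.* We compare $\mathcal S(A,s)$, for $s\le1/2$, with $\mathcal S(A/2,s')$, for any $s'\ge s+CA^{-1/2}$. The failure probability will be at most $Ce^{-cKA}$. Iterating over the dyadic $A>R_0$ then proves the claim.

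*Preparation.* Consider the shell $A/2<|\alpha_j|\le A$, and perform the following operations.

- Delete its positive columns in $L$, each with one line, and its negative columns in $L^c$.
- Place the set $S_-$ of its negative columns in $L$ first, and the set $S_+$ of its positive columns in $L^c$ last.
- If $S_-\ne\emptyset$, raise the first strength to $-A/4$. If $S_+\neq\emptyset$, lower the last strength to $A/4$.

By Proposition 5, these operations can only lower $\hat h^L$ stochastically. At most $C_0KA$ columns remain, and the number $m$ of lines is still the number of positive strengths.

Suppose that $S_-\ne\emptyset$ and $m\ge1$. The leftmost line spends a length $\tau_1$ on the first column, and then a length $\tau_2$ in the rest of $S_-$. After that, $S_-$ is empty.

*Bound on $\tau_1$.* Let $\mathcal G(b)$ be the maximal gain when the first column has strength $b$. The value $b=-\infty$ means that this column is deleted. Then

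$$\tfrac A8\,\tau_1\le\mathcal G(-A/8)-\mathcal G(-A/4)\le\mathcal G(-A/8)-\mathcal G(-\infty).$$

By (M) and the half-turn, the right side has the law of

$$(1-s)K\int_{-\infty}^{-A/8}P_{11}(b)\,db .$$

Here $P(b)$ projects on the top $m$ eigenvectors of $H=\mathrm{diag}(b,\alpha_2,\dots)+V'$, with $V'=V/\sqrt{(1-s)K}$.

Outside an event of probability $Ce^{-cKA}$, we have $\|V'\|\le C\sqrt A\le A/16$. By Weyl's inequality, the top $m$ eigenvalues are then at least $-A/16\ge b/2$. Since $\|(H-b)e_1\|^2=\|V'e_1\|^2\le CA$, it follows that $P_{11}(b)\le CA/b^2$. Hence $\tau_1\le CK/A$.

*Bound on $\tau_2$.* The leftmost line could have stayed on the first column for the extra length $\tau_2$, and then crossed $S_-$ at a single height. The other strengths in $S_-$ are below $-A/2$. Optimality therefore gives

$$\tfrac A4\,\tau_2\le\mathcal G^0+2\operatorname{osc}B_1+\operatorname{osc}B_{|S_-|}.$$

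Here $\mathcal G^0$ is the maximal gain of one line on $S_-$ at zero strengths. We have bounded the noise collected by the line by extending its path along the first and last columns of $S_-$. By (M), the right side is at most $CK\sqrt A$, outside an event of probability $Ce^{-cKA}$. Hence $\tau_2\le CKA^{-1/2}$.

*Comparison.* The particle–hole symmetry gives the same bounds for $S_+$. So, with the required probability, $S_-$ is empty and $S_+$ is full on $[s'K,K)$.

On this event, the ground state restricts to a configuration $g$ of $\mathcal S(A/2,s')$. Let $g'$ be the ground state of that system, with the same noise. Replacing $g$ by $g\vee g'$ is admissible in the larger system, so $G(g\vee g')\le G(g)$. By (6), $G(g\wedge g')\ge G(g')$. Uniqueness gives $g'\le g$. ∎

## IV. Variational calculation near the Fermi level

### A. Gain of a uniform flow

Take $k$ columns of zero strength on $[0,\tau]$, with the linear sides $g_0=Jz$ and $g_k=Jz-m$. Let $\tau\Psi_\tau(k,m,J)$ be the mean maximal gain. Define

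$$\sigma(n,J)=\lim_{k\to\infty}\lim_{\tau\to\infty}\frac{\Psi_\tau(k,nk,J)}k,\qquad e(b,J)=\max_{0\le n\le1}\,[bn+\sigma(n,J)].$$

Thus $e(b,J)$ is the gain per column and per unit height at strength $b$ and current $J$.

**Lemma 7.** *These limits exist, and $\sigma$ is concave. The function $e$ is nonnegative, and it is concave and nondecreasing in $J$. It has the form*

$$e(b,J)=\sqrt J\,f(b/\sqrt J),$$

*where $f$ is convex, and $C^1$ away from $0$. The one-sided derivatives $f'_\pm$ lie in $(0,1)$, and*

$$f(b)=b+f(-b),\qquad \lim_{b\to+\infty}b\,f(-b)=1. \tag{7}$$

The proof is in Appendix A. The function $f$ will remain unknown until Section VI C. The shape of the lines depends on it only through (7), as the next calculation shows.

Let $F(v)=\int_0^vf(-b)\,db$. Summing over the strengths at a local Fermi level $\mu$ gives

$$\mathcal H^0_R(\mu,J):=\int_{-R}^R\big[e(\alpha-\mu,J)+\mu\mathbf 1_{\alpha>0}\big]d\alpha=\frac{R^2+\mu^2}2+JF\Big(\frac{R-\mu}{\sqrt J}\Big)+JF\Big(\frac{R+\mu}{\sqrt J}\Big).$$

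By (7), the convex functions $v\mapsto Rf(-Rv)$ converge to $1/v$ on $(0,\infty)$. Their derivatives therefore converge locally uniformly, so $F(Rv)-F(R)\to\log v$ in $C^2_{\rm loc}$. It follows that

$$\mathcal H^0_R-\tfrac12R^2-2F(R)J\longrightarrow\tfrac12\mu^2-J\log J\quad\text{in }C^2_{\rm loc}(\mathbb R\times(0,\infty)). \tag{8}$$

### B. A comparison principle

We allow a modulation of the density of strengths. Let $\xi(y)$ and $\chi(\alpha)$ be smooth, with $|\xi|\le1$, $|\chi|\le\frac12$ and $\chi$ compactly supported. Put $w(\alpha,y)=1+\xi(y)\chi(\alpha)$, and define

$$\Lambda(\mu,J)=\int\chi(\alpha)\big[e(\alpha-\mu,J)+\mu\mathbf 1_{\alpha>0}\big]d\alpha,$$

$$\mathcal H(y,\mu,J)=\tfrac12\mu^2-J\log J+\xi(y)\Lambda(\mu,J).$$

The substitution $\alpha=\mu+b\sqrt J$ shows that $\Lambda$ is smooth. Since $f''$ is a probability measure, $|\Lambda_{\mu\mu}|\le\frac12$ and $\mathcal H_{\mu\mu}\ge\frac12$.

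Consider the system $\mathcal S(R,\kappa_R)$. Suppose that its columns are ordered by deterministic labels $y_j\in(0,1]$ such that

$$\frac\pi K\sum_j\delta_{(\alpha_j,y_j)}\to w(\alpha,y)\,d\alpha\,dy\quad\text{on }[-R,R]\times[0,1]. \tag{9}$$

Let $u_K(y,t)$ be $\pi/K$ times the centered field of the set $\{j:y_j\le y\}$, at height $tK$. For fixed $R$, this function is bounded and nondecreasing in $t$. It is also Lipschitz in $y$, up to a uniform $o(1)$.

Any set $L$ with profile $\int_0^{y_0}w(\cdot,y)\,dy$ on $[-R,R]$ can be realized as $\{j:y_j\le y_0\}$. To do so, draw independent labels with density proportional to $w(\alpha_j,\cdot)$, on $(0,y_0]$ for $j\in L$ and on $(y_0,1]$ otherwise. Then fix a typical outcome.

**Proposition 8.** *Let $\Omega\subset[0,1]\times(0,1]$ be a closed rectangle. Let $\phi$ and $\mu$ be smooth functions on $\Omega$ satisfying*

$$J:=\frac{\phi_t}\pi>0,\qquad\phi_y=\mathcal H_\mu(y,\mu,J),\qquad\mu_y-\frac1\pi\,\partial_t\big[\mathcal H_J(y,\mu,J)\big]>0. \tag{10}$$

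*The following holds for all large $R$ and any labels satisfying (9). Suppose that, for some $\varepsilon>0$, we have $u_K\ge\phi+\varepsilon$ w.h.p. at each point of $\partial\Omega$. Then, for every $\varepsilon'>0$, we have $u_K\ge\phi-\varepsilon'$ w.h.p. at each interior point.*

The proof is in Appendix B.

## V. Shape of the lines

For $\xi=0$, equality in the last condition of (10) reads

$$u_{yy}+\frac1\pi\,\partial_t\log u_t=0 .$$

This is a reduction of the dispersionless Toda, or Boyer–Finley, equation [21]. The function (2) is a separable solution, and it diverges at both ends of the sample. We use a translate of it as a barrier.

**Lemma 9.** *Let $\mathcal C\subset(0,1)^2$ be compact, and let $\varepsilon>0$. For all large $R$, all $(y,t)\in\mathcal C$, and every $L$ with profile $y$ on $[-R,R]$,*

$$\frac\pi K\hat h^L_{R,\kappa_R}(tK)\ge u(y,t)-\varepsilon\quad\text{w.h.p.}$$

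*Proof.* Take $\xi=0$ and choose labels realizing $L$. For small $s>0$, put $\beta=\frac s2\tan\pi s$ and

$$\phi=-\big(y(1-y)+\beta\big)\cot\pi(t-s)-s\,y(1-y)-s,\qquad\mu=\phi_y .$$

Then (10) holds for $s<t\le1$, and its last expression equals $2s$.

Choose a large $R_0$ with $\kappa_{R_0}\le s/2$. Then choose $t_1\in(s,2s)$ with $\cot\pi(t_1-s)\ge4R_0$. Let $\Omega=[0,1]\times[t_1,1]$ and $R\ge\max(R_0,\cot\pi s)$. We check the three parts of the boundary.

- At $y=0$ and $y=1$, we have $u_K=0$ and $\phi\le-s/2$.
- At $t=1$ the lines are packed, so $u_K=R\min(y,1-y)+o(1)$. There, $\phi\le y(1-y)\cot\pi s-s/2$.
- At $t=t_1$, apply Proposition 6 to $\mathcal S(R,\kappa_R)$, and use the trivial bound on $|\hat h|$ in the system with cutoff $R_0$. This gives $u_K\ge-2R_0\min(y,1-y)-o(1)$ w.h.p. There, $\phi\le-4R_0\,y(1-y)-s$.

Proposition 8 now applies. As $s\to0$, we have $\phi\to u$ uniformly on $\mathcal C$. ∎

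*Proof of Theorem 1.* Proposition 6 and Lemma 9 give the lower bound. The half-turn maps $\hat h^L(z)$ to $-\hat h^{L^c}(K-z)$, apart from values at jump heights. The set $L^c$ has profile $1-y$, and $u(1-y,1-t)=-u(y,t)$. The upper bound follows, since $\hat h^L$ is monotone and $u$ is continuous. ∎

## VI. Occupation length

### A. Transferring a few columns across a cut

We first control the counting field when the profile of $L$ is slightly modulated. Fix $y_0,t_0\in(0,1)$. Write $\mu_0$ and $J_0$ for the values of $\mu_*$ and $J_*$ at this point.

**Lemma 10.** *Let $\chi$ be as in Section IV B, and let $\delta>0$. For all small $\eta>0$, every set $L'$ with profile $y_0+\eta\chi$ satisfies, w.h.p.,*

$$\frac\pi K\hat h^{L'}(t_0K)\ge u(y_0,t_0)+\eta\big[\Lambda_\mu(\mu_0,J_0)-5\delta\big].$$

*Proof.* Let $\zeta$ be smooth and supported in $[-2,2]$, with $\zeta(0)=1$ and $|\zeta'|\le1$. Put $Y=(y-y_0)/\eta$ and $\xi(y)=\zeta'(Y)$. Choose labels realizing $L'$ at $y_0$. The set $\{j:y_j\le y\}$ then has profile $y+\eta\zeta(Y)\chi$.

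Define $\psi$ by

$$\psi(0)=\Lambda_\mu(\mu_0,J_0)-4\delta,\qquad\psi'(Y)=\mu_0+\delta Y+\zeta'(Y)\Lambda_\mu(\mu_0+\delta Y,J_0).$$

Since $|\Lambda_{\mu\mu}|\le\frac12$, integration gives $\psi(\pm2)\le\pm2\mu_0-\delta$. On the rectangle $\Omega=\{|Y|\le2,\ |t-t_0|\le c\}$, take

$$\phi(y,t)=u(y_0,t)-(t-t_0)^2+\eta\,\psi(Y).$$

*The conditions (10).* The current $J=\phi_t/\pi$ depends only on $t$, and it equals $J_0$ at $t_0$. The second condition reads

$$\mu+\zeta'(Y)\Lambda_\mu(\mu,J(t))=\psi'(Y).$$

It defines a smooth function $\mu(Y,t)$ that does not depend on $\eta$, with $\mu(Y,t_0)=\mu_0+\delta Y$. Fix $c$ so small that $[t_0-c,t_0+c]\subset(0,1)$, $J>0$ and $\mu_Y\ge\delta/2$ on $\Omega$. The last expression in (10) is then at least $\delta/(2\eta)-O(1)$. This is positive for small $\eta$.

*The boundary.* At $Y=\pm2$ the profiles are constant, so Lemma 9 applies. By Taylor's formula, there

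$$u-\phi\ge\delta\eta+(t-t_0)^2-C\eta|t-t_0|-C\eta^2\ge\tfrac12\delta\eta .$$

At $t=t_0\pm c$ we have $\phi\le u-c^2+O(\eta)$. Each set $\{j:y_j\le y\}$ can be turned into a set of profile $y$ by adding and removing $O(\eta K)$ columns, with a constant independent of $R$. In a suitable coupling, each such column changes $\hat h$ by at most one. Lemma 9 thus gives $u_K\ge u-O(\eta)$ w.h.p.

Fix $\eta$ small. Then take $R$ large, so that Lemma 9 holds with $\varepsilon=\delta\eta/4$ and Proposition 8 applies. Evaluate at $(y_0,t_0)$, and return to the full system by Proposition 6. ∎

### B. From many columns to one

Let $j$ be as in Theorem 2, and let $L=\{1,\dots,j-1\}$. Then $\mathbb E\,\ell_j(t,1)=\nu(L,j)$.

Take a nonzero $\chi\ge0$ supported in $(\alpha,\alpha+\theta)$, with $\theta>0$. Choose a set $S$ of columns to the right of $j$, with profile $\eta\chi$ and with strengths in the support of $\chi$. For large $K$, these strengths all exceed $\alpha_j$.

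Enumerate $S$ as $i_1,i_2,\dots$, and put $L_p=L\cup\{i_1,\dots,i_{p-1}\}$. Part 3 of Proposition 5 gives $\nu(L,j)\le\nu(L_p,j)\le\nu(L_p,i_p)$. Summing over $p$,

$$\nu(L,j)\le\int_{tK}^K\frac{\mathbb E\,n_S(z)}{|S|}\,dz. \tag{11}$$

Here $n_S$ is the number of lines on $S$ when $S$ is placed just after $L$:

$$n_S=\#\{i\in S:\alpha_i>0\}+\hat h^L-\hat h^{L\cup S}.$$

Theorem 1 controls $\hat h^L$, and Lemma 10 bounds $\hat h^{L\cup S}$ from below. Moreover,

$$\Lambda_\mu(\mu,J)=\int\chi(b)\Big[\mathbf 1_{b>0}-f'\Big(\frac{b-\mu}{\sqrt J}\Big)\Big]db .$$

Since $0\le n_S/|S|\le1$, we obtain, for every $t'\in(0,1)$,

$$\limsup_{\eta\to0}\limsup_{K\to\infty}\frac{\mathbb E\,n_S(t'K)}{|S|}\le f'_+\Big(\frac{\alpha+\theta-\mu_*(y,t')}{\sqrt{J_*(y,t')}}\Big).$$

Insert this in (11) using the reverse Fatou lemma, and let $\theta\to0$.

For the lower bound, take $\chi$ supported in $(\alpha-\theta,\alpha)$ and $S\subset L$. Start the sets $L_p$ from $L\setminus S$. The inequality (11) is then reversed, with

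$$n_S=\#\{i\in S:\alpha_i>0\}+\hat h^{L\setminus S}-\hat h^L,$$

and we apply Lemma 10 to $-\chi$. Altogether,

$$\int_t^1f'_-\Big(\frac{\alpha-\mu_*}{\sqrt{J_*}}\Big)dt'\le\liminf\frac{\mathbb E\ell_j(t,1)}K\le\limsup\frac{\mathbb E\ell_j(t,1)}K\le\int_t^1f'_+\Big(\frac{\alpha-\mu_*}{\sqrt{J_*}}\Big)dt'. \tag{12}$$

This extends to $t=0$, because $\ell_j(0,t)\le tK$.

### C. Inverting the Breit–Wigner law

It remains to find $f$. This function does not depend on the sequence of systems, so we may compare (12) with (5) in a single example. The Breit–Wigner law needed for this is known [5,7]. We include a short derivation, which also locates the Fermi level.

Take the strengths $\pm(i-\frac12)\pi/K$, for $1\le i\le M=\lfloor RK/\pi\rfloor$. Let $H=\mathrm{diag}(\alpha_j)+V/\sqrt K$. Fix $R$ and a complex number $\omega$ with $\operatorname{Im}\omega>0$. Pastur's theorem [22] states that $K^{-1}\mathrm{Tr}(\omega-H)^{-1}\to\Sigma_R(\omega)$ in probability, where

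$$\Sigma_R=\frac1\pi\int_{-R}^R\frac{db}{\omega-\Sigma_R-b},\qquad\operatorname{Im}\Sigma_R\le0 .$$

If $\alpha_j\to\alpha$, the Schur complement formula gives

$$[(\omega-H)^{-1}]_{jj}\to(\omega-\alpha-\Sigma_R)^{-1}.$$

The limiting spectral measure is symmetric. It has a bounded density, since $\operatorname{Im}\Sigma_R\ge-1$. So $H$ has $M+o(K)$ positive eigenvalues, in probability.

The equation for $\Sigma_R$ first gives $\Sigma_R=O(\log R)$, and then $\Sigma_R\to-\mathrm i$ as $R\to\infty$. Now let $R\to\infty$ sufficiently slowly with $K$. Then (H) holds, and the eigenvalues have profile $1$ in probability. Hence the $M$-th eigenvalue tends to $0$. The spectral measure of the $j$-th basis vector tends to the Cauchy law of center $\alpha$ and width $1$. By (5),

$$\frac{\mathbb E\,\ell_j(0,1)}K\to\frac12+\frac1\pi\arctan\alpha .$$

Order the columns so that $j$ is preceded by a set of profile $y=\frac12$. Then $\mu_*=0$ and $\sqrt{J_*}=1/(2\sin\pi t)$. For $\alpha>0$, the bounds (12) become

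$$\int_0^1f'(2\alpha\sin\pi t)\,dt=\frac12+\frac1\pi\arctan\alpha .$$

This is an integral equation of Abel type. By (4), one solution is

$$f_0'(b)=\frac12+\frac{b}{2\sqrt{b^2+4}} .$$

The difference $\Delta=f'-f_0'$ is bounded and continuous on $(0,\infty)$, and it satisfies

$$\int_0^v\frac{\Delta(b)}{\sqrt{v^2-b^2}}\,db=0\qquad\text{for all }v>0 .$$

Multiply by $v/\sqrt{s^2-v^2}$ and integrate over $0<v<s$. The result is $\frac\pi2\int_0^s\Delta=0$, so $\Delta=0$. By (7) and convexity, $f'=f_0'$ on all of $\mathbb R$.

The two bounds in (12) now agree and equal $\int_t^1\mathsf n\,dt'$. Taking differences proves Theorem 2. ∎

Along the way we have found $e(b,J)=\frac12\big(b+\sqrt{b^2+4J}\big)$, or equivalently $\sigma=2\sqrt{Jn(1-n)}$.

## VII. Conclusion

Throughout the window $N\ll x\ll N^2$, the ground state of the one-way model has a single rescaled shape. A bulk line passes about $N^2/x$ columns in the interior of the sample, along a cotangent curve. The mean occupation of a column near the Fermi level is given by (3). The distribution of the strengths enters only through the filling $r$ and the density $\rho_F$. This makes precise the partial localization proposed in [1].

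Our results are restricted to zero temperature, one-way jumps and packed endpoints. Theorem 2 concerns means over the point disorder. We have not proved that the occupation length of an individual column concentrates. The borderline case $x\asymp N^2$, where $K$ stays bounded, is also not covered.

## Appendix A: Uniform flows

### 1. Proof of Lemma 7

The quantity $\tau\Psi_\tau$ has four elementary properties.

- It is nonnegative, since a deterministic field has mean gain zero.
- It is concave in $(m,J)$, by linearity of $G$.
- It is subadditive in $\tau$, by restriction of fields.
- It is superadditive in $(k,m)$, by placing blocks side by side.

After rounding the sides, at most $J\tau+m+1$ lines visit the block. Each does so during a deterministic interval of length at most $m/J$. By (M), the best gain in such an interval has mean at most $2\sqrt{km/J}$. Hence

$$\Psi:=\lim_\tau\Psi_\tau=\inf_\tau\Psi_\tau\le2\sqrt{kmJ},\qquad\sigma(n,J)=\sup_k\frac{\Psi(k,nk,J)}k\le2\sqrt{nJ}.$$

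The function $\sigma$ is concave. By the particle–hole symmetry, it is invariant under $n\to1-n$. By Brownian scaling, it has the form $\sigma=2\sqrt{JD(n)}$. The function $D(n)=\sup_J[\sigma(n,J)-J]$ is concave, and $D(n)\le n$.

For $m=1$, successive lines use disjoint intervals, so $\Psi(k,1,1)=\mathbb E\lambda_{\max}(V)\sim2\sqrt k$. Thus $kD(1/k)\to1$. By concavity, $D(n)/n\to1$ as $n\to0$.

Now $f(b)=\max_n[bn+2\sqrt{D(n)}]$ is convex, and the symmetry of $D$ gives $f(b)=b+f(-b)$. For $b>0$, the bound $D(n)\le n$ gives $f(-b)\le1/b$. The choice $n=b^{-2}$ gives the matching asymptotic lower bound. This proves (7), which together with convexity implies $0<f'_\pm<1$.

Suppose that some $b\ne0$ had two maximizers $n$. Between them, $\sqrt D$ would be affine with nonzero slope, so $D$ would be strictly convex. This is impossible, and hence $f$ is $C^1$ away from $0$. The stated properties of $e$ follow from those of $\sigma$. ∎

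The convergence $\Psi(k,nk,J)/k\to\sigma(n,J)$ is uniform for $n\in[0,1]$ and bounded $J$. Indeed, these functions are proportional to $\sqrt J$, are concave in $n$, and lie between $0$ and $2\sqrt{J\min(n,1-n)}$.

### 2. Arbitrary deterministic sides

**Lemma A1.** *Take $k$ columns of strength $b$ on $[0,\tau]$, with deterministic integer sides satisfying $g_0(\tau)-g_0(0)\le q$. The mean maximal gain is at most $k\tau\,e(b,(q+k)/\tau)$.*

*Proof.* Let $\bar m$ be the average of $g_0-g_k$ over $[0,\tau]$, and let $J=(q+k)/\tau$. The strength contributes exactly $b\bar m\tau$. Let $E\ge0$ be the mean maximal gain at zero strength.

Extend the sides from $[0,\tau)$ to $\mathbb R$ by the rule $g(z+\tau)=g(z)+q+k$. With this increment, admissible fields in consecutive periods always join into an admissible field.

Shift the extended sides by $v\in[0,\tau)$, and restrict them to $[0,l\tau]$. Use the optimal field in each complete period, and a deterministic field elsewhere. The mean gain is at least $(l-1)E$.

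The average of these fields over $v$ is admissible. It has linear sides, with slope $J$ and gap $\bar m$. Hence $(l-1)E\le l\tau\Psi_{l\tau}(k,\bar m,J)$. Letting $l\to\infty$ gives $E\le k\tau\sigma(\bar m/k,J)$. ∎

### 3. Cells with unequal strengths

**Lemma A2.** *Let $k\to\infty$, with $\tau/k\to\infty$ and $\tau\le k^2$. Take $k$ columns on $[0,\tau]$, with strengths $b_j$ in a fixed bounded interval. The following estimates hold uniformly in the strengths.*

1. *Let $n_j\in[0,1]$, and let $J$ be bounded. With linear sides of slope $J$ and gap $\sum_jn_j$, the mean maximal gain is at least*
$$\tau\sum_j[b_jn_j+\sigma(n_j,J)]-o(k\tau).$$
2. *For each $\varepsilon>0$ there is a random $\Xi\ge0$, with $\mathbb E\,\Xi=o(k\tau)$, such that every admissible field satisfies*
$$G(g)\le\tau\sum_je(b_j,q/\tau)+\varepsilon k(\tau+q)+\Xi,\qquad q=g_0(\tau)-g_0(0).$$

*Proof.* By Proposition 5 we may sort the strengths. We may also round them to a fixed finite grid, at the cost of an arbitrarily small multiple of $k\tau$. The columns then form a bounded number of groups of equal strength.

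For part 1, impose linear sides on every group, with gap equal to the sum of its $n_j$. Then use $\Psi_\tau\ge\Psi$, the uniform convergence above, and the concavity of $\sigma$.

For part 2, it suffices to treat integer fields with $g_0(0)=0$, by rounding and by the concavity of $e$ in $J$. Each $g_j$ increases by at most $q+k$. We separate two ranges of $q$.

*Large $q$.* Let $\theta=\varepsilon/8$. Approximate $B_j$ by the step function that is updated whenever $B_j$ has moved by $\theta$ since the last update. Let $\mathcal N_j$ be the number of updates. The function $g_{j-1}-g_j$ has variation at most $2(q+k)$. Integrating the remainder by parts gives

$$\int(g_{j-1}-g_j)\,dB_j\le\theta\mathcal N_j+\theta(2q+2k+1).$$

By the renewal theorem, $\mathcal N_j/\tau\to\theta^{-2}$ in $L^1$. Since $e\ge0$, the claim holds for all $q>Q\tau$, where $Q$ is a large constant. The error term is $\theta\sum_j(\mathcal N_j-2\tau/\theta^2)_+$.

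*The range $q\le Q\tau$.* Replace $g(z)$ by its value at the preceding point of a grid of mesh $\tau/k^4$. This preserves admissibility and the value of $q$. It changes the gain by at most $Ck\tau$ times the largest oscillation of a $W_j$ on a mesh interval. The mean of that largest oscillation tends to zero.

On the cuts that bound the groups, the discretized field takes at most $e^{C\tau\log k}$ possible values. Fix one of them, and maximize over the other cuts. By Lemma A1, applied to each group, this maximum has mean at most $\tau\sum_je(b_j,(q+2k)/\tau)$.

The maximum is a supremum of Gaussian variables of variance at most $k\tau$. By Gaussian concentration and a union bound, the largest excess over these means has expectation $O(\tau\sqrt{k\log k})=o(k\tau)$.

Finally, $e(b,J+J')\le e(b,J)+2\sqrt{J'}$. This removes the term $2k/\tau$. ∎

## Appendix B: Proof of the comparison principle

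### 1. Finite $R$ and choice of cells

Put $\mathcal H_R=\mathcal H_R^0+\xi\Lambda$, that is,

$$\mathcal H_R(y,\mu,J)=\int_{-R}^Rw(\alpha,y)\big[e(\alpha-\mu,J)+\mu\mathbf 1_{\alpha>0}\big]d\alpha .$$

By (8) and the bound $\mathcal H_{\mu\mu}\ge\frac12$, the equation $\phi_y=\partial_\mu\mathcal H_R(y,\mu_R,J)$ has a solution for large $R$, and $\mu_R\to\mu$ in $C^1(\Omega)$. So (10) also holds with $\mathcal H_R$ and $\mu_R$.

Fix such an $R$, large enough that $\Omega\subset\{t>\kappa_R\}$. Write $\mu$ for $\mu_R$, and set

$$p=\partial_J\mathcal H_R(y,\mu,J),\qquad\mathcal L=\mu_y-\frac{p_t}\pi>0,\qquad I=\iint_\Omega(\mathcal H_R-\mu\phi_y).$$

Divide $\Omega$ into cells of width $\Delta y\to0$ and height $\Delta t\asymp\sqrt{\Delta y}$. A cell has $k\asymp K\Delta y$ columns and length $\tau=K\Delta t$. Let $\Delta y\to0$ so slowly that two conditions hold. First, Lemma A2 applies. Second, in each cell the distribution function of $\frac\pi{K\Delta y}\sum_j\delta_{\alpha_j}$ is within a uniform $o(1)$ of that of $w(\cdot,y)$.

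Within a cell, we freeze $\mu$, $J$ and $p$ at its lower left corner $(y,t)$. For an admissible field $g$ on $\Omega$, let $v$ be its centered and rescaled version, defined like $u_K$. Let $G_\Omega(g)$ be its gain in $\Omega$.

### 2. Upper bound

Consider all admissible fields with $|v|\le C$, for a fixed large $C$. In each cell, apply part 2 of Lemma A2 with the strengths $\alpha_j-\mu$. Then add $\mu$ times the total occupation length. The number of lines in the cell at height $t'K$ is

$$\#\{j\text{ in the cell}:\alpha_j>0\}-\frac K\pi\big[v(y+\Delta y,t')-v(y,t')\big].$$

Concavity gives $\mathcal H_R(y,\mu,J')\le\mathcal H_R(y,\mu,J)+p(J'-J)$ for all $J'\ge0$. Hence $\pi/K^2$ times the gain of the cell is at most

$$\Delta y\,\Delta t\,(\mathcal H_R-pJ)+\frac{p\,\Delta y}\pi\big[v(y,t+\Delta t)-v(y,t)\big]-\mu\int_t^{t+\Delta t}\big[v(y+\Delta y,t')-v(y,t')\big]dt',$$

plus an error.

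In each vertical strip of cells, the fluxes $q$ sum to $O(K)$. Letting $\varepsilon\to0$ slowly in Lemma A2, we can therefore bound the total error by a random variable $\mathcal R\ge0$. It does not depend on $g$, and $\mathbb E\mathcal R\to0$.

Now suppose that $v=\phi+o(1)$ uniformly on $\partial\Omega$, and sum by parts. The Riemann sums converge uniformly in $g$, because $v$ is bounded, monotone in $t$, and Lipschitz in $y$ up to $o(1)$. We obtain

$$\frac\pi{K^2}G_\Omega(g)\le I+\iint_\Omega(v-\phi)\,\mathcal L+\mathcal R+o(1). \tag{13}$$

### 3. A trial field

On the vertical sides of each cell, prescribe the field whose rescaled version is $\phi$. These sides have slope $J+o(1)$. Since $\phi_y=\partial_\mu\mathcal H_R$, their gap is $\sum_jn_j+o(k)$, where

$$n_j=f'_+\big((\alpha_j-\mu)/\sqrt J\big).$$

The numbers $J$, $n_j$ and $1-n_j$ are bounded away from zero. We can therefore write these sides as $(1-\theta)\,\mathsf s+\theta\,\mathsf s'$, with $\theta\to0$ slowly. Here $\mathsf s$ is linear, with slope $J$ and gap $\sum_jn_j$. The pair $\mathsf s'$ is nondecreasing, with gap in $[0,k]$.

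Combine, with the same weights, an optimal field for $\mathsf s$ and a deterministic field for $\mathsf s'$. The value $n_j$ attains the maximum that defines $e(\alpha_j-\mu,J)$. By part 1 of Lemma A2, the mean gain is thus at least

$$\tau\sum_j\big[e(\alpha_j-\mu,J)+\mu n_j\big]-o(k\tau)=\frac{K^2}\pi\Delta y\,\Delta t\,\big(\mathcal H_R-\mu\phi_y-o(1)\big).$$

To join successive rows of cells, add the constant $l\,k_{\max}$ to the field in the $l$-th row, where $k_{\max}$ is the largest $k$. This makes the field nondecreasing in height and leaves its gain unchanged. The total shift is $O(K\Delta y/\Delta t)=o(K)$.

We have built an admissible field $\tilde g$ whose rescaled version tends to $\phi$ uniformly. It satisfies $\frac\pi{K^2}\mathbb E\,G_\Omega(\tilde g)\ge I-o(1)$. Together with (13), applied to $\tilde g$, this gives

$$\frac\pi{K^2}G_\Omega(\tilde g)\to I\quad\text{in }L^1. \tag{14}$$

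### 4. Comparison

By the regularity of $u_K$, the boundary hypothesis at finitely many points implies that $u_K\ge\phi+\varepsilon/2$ on all of $\partial\Omega$, w.h.p. The ground state $h$ then satisfies $h\ge\tilde g$ on the boundary.

On this event, replacing $h$ by $h\vee\tilde g$ inside $\Omega$ is admissible. So $G_\Omega(h\vee\tilde g)\le G_\Omega(h)$, and (6) gives $G_\Omega(h\wedge\tilde g)\ge G_\Omega(\tilde g)$. Apply (13) to $h\wedge\tilde g$, which equals $\tilde g$ on the boundary, and use (14). We find

$$\iint_\Omega(\phi-u_K)_+\,\mathcal L\to0\quad\text{in probability.}$$

Suppose that $u_K<\phi-\varepsilon'$ at an interior point. By the regularity of $u_K$, we then have $u_K<\phi-\varepsilon'/2$ on a fixed small rectangle below that point. Since $\mathcal L>0$, this event has vanishing probability. ∎

## Appendix C: Independent strengths

Assume (RP), and take $a_F$ midway between the $M$-th and $(M+1)$-th largest strengths. Both tend to $a_*$ in probability. Their gap is of order $1/N$, which is $o(\Gamma)$, and $\Gamma\to0$.

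Condition on these two values. The positions of the $M$ strongest columns form a uniformly random subset. The remaining upper and lower strengths are independent samples from the corresponding restrictions of $\rho$.

Let $I_1$ be a bounded interval, and let $I_2\subset[0,1]$ be an interval. The number of columns with $\alpha_j\in I_1$ and $j/N\in I_2$ has variance $O(K)$. Its mean is asymptotic to

$$N\Gamma\rho_F|I_1||I_2|=\frac K\pi|I_1||I_2|.$$

Since $\rho$ is bounded, the number of columns with $|\alpha_j|\le2^l$ has mean and variance $O(2^lK)$, uniformly in $l\ge0$. Chebyshev's inequality, summed over $l$, now gives (H) and the statement about profiles, in probability. Theorems 1 and 2 then apply along almost surely convergent subsequences.

*Proof of Corollary 3.* We have $X_i(z)>j$ if and only if $h_j(z)\ge M-i+1$. This is equivalent to

$$\hat h_j(z)\ge\#\{l:c_l\le j\}-i+1 .$$

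Take $j=c_i+\lfloor bK\rfloor$, with $b\in\mathbb R$ fixed. Since $1\ll K\ll N$, we have $j/N\to y$, and the right side is $rbK+o(K)$, both in probability. By Theorem 1, the probability that $X_i(tx)>j$ tends to $1$ if $b<u(y,t)/(\pi r)$, and to $0$ if $b>u(y,t)/(\pi r)$. Substituting $K=\pi^2\rho_F^2N^2/x$ gives the result. ∎
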